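# A Theory of Dramatic Arcs: Sequencing Many Short Activities Under Fast Acclimation and Heterogeneous Memory Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** In what order should a designer present activities when customers acclimate and remember some activities better than others? ***Academic/practical relevance:*** With a common memory decay rate, the optimal sequence is U shaped. With one more memorable activity, it is UI or IU shaped. Neither result yields the repeated, escalating peaks that practitioners recommend. ***Methodology:*** We give each activity its own Lipschitz forgetting curve and reduce sequencing to a static Bayesian persuasion problem, with an explicit error bound. The bound vanishes when activities are short relative to the acclimation time and that time is short relative to the package and to memory. ***Results:*** In this limit, if better activities are better remembered, optimal schedules have unboundedly many peaks, and U, UI, and IU shapes earn a vanishing fraction of the optimum. If memorability is also affine in utility, with a slope that is not constant on any set of ages of positive length, the limiting schedule is unique. It alternates between two levels that spread apart as the slope grows. For a two-rate version of this model with equal durations, we locate the climax in closed form and give a sharp condition for ending at the top utility level. When the utilities are also symmetric, an explicit arc is near optimal without any limit. ***Managerial implications:*** In these settings, "wow-Wow-WOW" and Freytag's pyramid both follow from acclimation and memory. Which one applies depends on whether intense activities are encoded more strongly or forgotten more slowly.

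**Keywords:** service design • acclimation • memory decay • multiple peaks • Bayesian persuasion

> We are so made that we can derive intense enjoyment only from a contrast and very little from a state of things.
>
> Sigmund Freud, *Civilization and Its Discontents*

## 1. Introduction

Designers of experiences rarely settle for one high point. Freytag (1863) describes drama as rising action, climax, and falling action. Service designers recommend a series of growing highlights, or "wow-Wow-WOW" (Lawrence 2014).

The acclimation and memory decay (AMD) framework has so far produced much simpler advice. Das Gupta et al. (2016) show that a crescendo or a U shape is optimal when all activities are forgotten at the same rate. Li et al. (2022) let the single best activity be forgotten more slowly. They show that it may then belong in the interior, within a UI- or IU-shaped schedule. They leave open the case of many memorable activities and suggest that it may explain multiple peaks. They also derive a condition for an interior peak only for three activities, and it is only sufficient.

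We take up these questions for packages with many short activities and fast acclimation. Our starting point is that an acclimating customer's reference level behaves like a posterior mean. Among the moments at which it takes a given value, the average utility delivered is nearly that value. Choosing a sequence therefore amounts to choosing which activities to pool, and when. Theorem 1 makes this precise for arbitrary Lipschitz forgetting curves and gives a linear program for the schedule.

The reduction has three consequences in the limit. First, if better activities are better remembered, the number of peaks must grow in proportion to the length of the package, measured in acclimation times (Proposition 1).

Second, suppose that the memory advantage of an activity is a nondecreasing function of its utility times a function of its age. Then contrast escalates as the age factor grows (Theorem 2). This covers the two-rate model of Li et al. (2022) with many peak activities. If the advantage is proportional to utility, and the age factor has no flat part, the whole arc is unique (Theorem 3).

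Third, in the proportional two-rate model with equal durations and atomless utilities, a single number decides whether the package ends at its top utility level (Theorem 4). Outside the limit, Proposition 3 shows that an explicit arc is near optimal in that model for symmetric utilities and any acclimation rate.

### 1.1. Literature

Dixon and Verma (2013) document sequence effects empirically, and Roels (2019) reviews the analytical work. Richer shapes have been obtained by adding other forces. These include difficulty in games (Li et al. 2023), affect assimilation (*Management Science*, doi:10.1287/mnsc.2023.02150), and prospect-theoretic preferences, under which alternation can be optimal (Chen et al. 2024). Here utility is linear, and the only force added to AMD is the heterogeneous memory proposed by Li et al. (2022).

Our static problem belongs to Bayesian persuasion (Kamenica and Gentzkow 2011). When forgetting curves do not depend on age, it is the disclosure problem of Rayo and Segal (2010), and Proposition 2 adapts their argument. Pairwise and nested solutions also appear in Kolotilin et al. (2023) and in martingale transport (Beiglböck and Juillet 2016). Mannor et al. (2007) study the calibration of exponential smoothing for binary outcomes, and Jain and Perchet (2024) connect calibration with persuasion. Our rounding step follows an idea of Lenstra et al. (1990). To our knowledge, the reduction of AMD sequencing to persuasion and the resulting order of activities in time are new.

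## 2. Model

Activity $i\in\{1,\dots,n\}$ has utility $u_i\in[0,1]$ and duration $\tau_i>0$. Let $\tau=\max_i\tau_i$ and $T=\sum_i\tau_i$. A schedule $\pi$ is an ordering of the activities. We write $i(t)$ for the activity in progress at time $t$, and $u(t)=u_{i(t)}$. The reference level starts at $b(0)\in[0,1]$ and acclimates at rate $\alpha>0$:
$$b'(t)=\alpha\,(u(t)-b(t)).\tag{1}$$

A moment at time $t$ has *age* $s=T-t$ when the package is evaluated. Activity $i$ has a forgetting curve $m_i:[0,T]\to[0,1]$, which is Lipschitz with a common constant $\bar\omega>0$. Remembered utility is
$$S(\pi)=\int_0^T\big(u(t)-b(t)\big)\,m_{i(t)}(T-t)\,dt,\qquad S^*=\max_\pi S(\pi).\tag{2}$$
The choice $m_i(s)=e^{-\omega_i s}$ gives the AMD model with a separate decay rate for every activity.

For our results on shape, memory depends on utility, so that $m_i=m(u_i,\cdot)$. We say memory is *separable* if
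$$m(u,s)=m_0(s)+g(u)\Delta(s),\tag{3}$$
where $m_0,g,\Delta$ are continuous, $g$ is nondecreasing, and $\Delta\ge0$. We call $\Delta$ the *memory gap*. Memory is *proportional* if $g(u)=u$.

The leading example has *two rates* $0<\omega_p<\omega$:
$$m_0(s)=e^{-\omega s},\qquad \Delta(s)=e^{-\omega_ps}-e^{-\omega s},\qquad s^*=\frac{\ln\omega-\ln\omega_p}{\omega-\omega_p}.\tag{4}$$
This gap increases up to age $s^*$ and decreases afterward. If $g$ is the indicator of the peak activity, we recover Li et al. (2022). If $g(u)=u$, a fraction $u$ of each moment is forgotten at the slower rate.

## 3. Heterogeneous Memory Decay and Optimality of Multiple Peaks

By (1), the reference level rises exactly when utility exceeds it. Its upward and downward crossings of any value differ in number by at most one. The surpluses and shortfalls experienced at that value therefore nearly cancel. The next definition keeps this property and discards the dynamics.

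**Definition 1.** A *plan* is a random triple $(A,I,B)$ in which the age $A$ is uniform on $[0,T]$, the activity $I$ satisfies $\Pr(I=i)=\tau_i/T$, and $\mathbb E[u_I\mid A,B]=B$. Its *value* is
$$T\,\mathbb E\big[(u_I-B)\,m_I(A)\big]=T\,\mathbb E\big[\operatorname{Cov}(u_I,m_I(A)\mid A,B)\big].$$
Let $V$ be the supremum of the values of all plans.

A plan is a signal about the activity, with posterior mean $B$. Its value does not involve $\alpha$ or $b(0)$. Define
$$\varepsilon=\alpha\tau+\frac1{\alpha T}+\sqrt{\bar\omega/\alpha}.$$
All proofs are in the appendix.

**Theorem 1.** *If $\varepsilon<1$, then*
$$V-27\varepsilon T\le S(\hat\pi)\le S^*\le V+2\varepsilon T,$$
*where $\hat\pi$ is a schedule obtained by rounding a basic optimal solution of a linear program with at most $n^3$ variables.*

Thus, when $\varepsilon$ is small, the designer's task is to maximize the local covariance between utility and memorability.

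**Definition 2.** The *number of peaks* $K(\pi)$ is the number of local maxima in the sequence of utilities. Equal neighbors are merged, and maxima at the two ends count.

**Proposition 1.**

i. *Every schedule satisfies $S(\pi)\le K(\pi)/\alpha$. Hence every optimal schedule has at least $\alpha T\,(V/T-27\varepsilon)$ peaks.*

ii. *We have $V>0$ if $u_i>u_j$ and $m_i(s)>m_j(s)$ for some $i,j,s$. Otherwise $V=0$.*

U-, UI-, and IU-shaped schedules have at most three peaks, so they earn at most $3/\alpha$. If $V/T$ stays bounded away from zero as $\varepsilon\to0$, they earn a vanishing fraction of the optimum. The reason is that acclimation repays every rise with a fall. When the rise is better remembered than the fall, each cycle leaves a surplus, and the designer should run many cycles.

## 4. Implications for Activity Sequencing

Throughout this section we consider a sequence of instances with the following properties.

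**Assumption 1.** The horizon $T$, a compact set $U\subseteq[0,1]$, and a continuous function $m:U\times[0,T]\to[0,1]$ are fixed, with $m$ $\bar\omega$-Lipschitz in age. Utilities lie in $U$, and $m_i=m(u_i,\cdot)$. As $n\to\infty$, we have $\alpha\to\infty$ and $\alpha\tau\to0$, and the duration-weighted distribution $\mu_n$ of utilities converges weakly to $\mu$.

A plan for $\mu$ is a triple $(A,X,B)$ with $A$ uniform, $X\sim\mu$, and $\mathbb E[X\mid A,B]=B$. Its value is $T\,\mathbb E[(X-B)m(X,A)]$.

**Lemma 1.** *For each $n$, take an optimal schedule and draw $t$ uniformly from $[0,T]$. Every weak limit point of the laws of $(T-t,u(t),b(t))$ is an optimal plan for $\mu$.*

Optimal plans therefore describe how exactly optimal schedules spend all but a vanishing share of their time.

Given an optimal plan, let $\nu$ be the conditional law of $X$ given $(A,B)$. A *scene* is a point $(s,\nu)$ in the support of the law of $(A,\nu)$. It represents a stretch near time $T-s$ in which utilities are interleaved in the proportions $\nu$. Its *range* $[L,H]$ is the smallest interval containing the support of $\nu$.

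**Proposition 2.** *In every scene $(s,\nu)$, the points $(x,m(x,s))$ with $x\in\operatorname{supp}\nu$ lie on one line.*

For example, suppose $m(u,s)=e^{-\omega(u)s}$ with $\omega(\cdot)$ concave and strictly decreasing. Then $m(\cdot,s)$ is strictly convex for $s>0$, so every such scene uses at most two utility levels.

### 4.1. Escalation of Contrast

Under separable memory, define the *contrast* of a scene as $\kappa(\nu)=\operatorname{Cov}_\nu(x,g(x))\ge0$.

**Theorem 2.** *Let memory be separable. Take two scenes of an optimal plan with $\Delta(s_1)<\Delta(s_2)$.*

i. *The contrasts satisfy $\kappa(\nu_1)\le\kappa(\nu_2)$.*

ii. *If $\kappa(\nu_1)>0$, then $H_2>H_1$, or $L_2<L_1$, or the two ranges coincide.*

As the memory gap grows, the swings can change only by reaching a higher high or a lower low. The next result applies this to the model of Li et al. (2022) with many peak activities.

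**Corollary 1.** *Suppose ordinary activities have utility $0$ and decay rate $\omega$, and highlights have utilities in $[c,1]$, $c>0$, and decay rate $\omega_p<\omega$. Suppose $\mu$ gives weight to both kinds and $T>s^*$. Every optimal plan has an interval of ages around $s^*$ with the following properties.*

i. *Scenes strictly inside the interval alternate ordinary activities with highlights of a single level $H$. Scenes strictly outside it do not mix the two kinds.*

ii. *Within the interval, $H$ weakly rises until time $T-s^*$ and weakly falls afterward. It tends to $\max\operatorname{supp}\mu$ as the time approaches $T-s^*$.*

The time of the climax depends only on the two decay rates and the horizon. It does not depend on the activities on offer.

### 4.2. The Dramatic Arc

Under proportional memory, the highs and the lows are both ordered.

**Theorem 3.** *Let memory be proportional, and let $\Delta$ take each value on a null set of ages. Then the optimal plan is unique, so the laws in Lemma 1 converge. Outside a null set of ages, the following statements hold.*

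i. *Given $A=s$, the plan uses exactly the levels $L(s)\le H(s)$, and $B$ equals their weighted mean $\bar b(s)$.*

ii. *If $\Delta(s_1)<\Delta(s_2)$, then*
$$L(s_2)\le L(s_1)\le H(s_1)\le H(s_2).$$
*All three inequalities are strict if $\mu$ has no atoms. As $\Delta(s)$ approaches its maximum, $L(s)$ and $H(s)$ approach the extremes of $\operatorname{supp}\mu$.*

iii. *If $\mu$ is symmetric about its mean, then $L(s)$ and $H(s)$ are its quantiles of orders $(1-r)/2$ and $(1+r)/2$, used with equal weights. Here $r$ is the fraction of ages whose gap is below $\Delta(s)$.*

The theorem separates two explanations of why intense moments are memorable. If they are *encoded more strongly* but fade at the common rate, then $\Delta(s)$ is a multiple of $e^{-\omega s}$. The swings widen until the end, which is wow-Wow-WOW.

If they *fade more slowly*, as the evidence of Sharot and Phelps (2004) suggests, then $\Delta$ is given by (4). For $T>s^*$, the swings widen until time $T-s^*$ and then narrow, which is Freytag's pyramid. In both cases, the worst activities accompany the best ones at the climax.

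### 4.3. Optimality of Interior Peaks

Theorem 3 leaves room for a brief finale, because a few activities take a vanishing share of time. We now decide whether the finale reaches the level of the climax. For proportional two-rate memory with $T>s^*$, define
$$\sigma=\int_0^{s^*}\big(2-L(s)-H(s)\big)\,\Delta'(s)\,ds.$$

**Theorem 4.** *Let memory be proportional with two rates, and let durations be equal. Suppose $T>s^*$, $\Delta(T)\le1/2$, $\mu$ has no atoms, and $1\in\operatorname{supp}\mu$.*

i. *If $\sigma\le1$, the utility of the last activity of an optimal schedule tends to $1$.*

ii. *If $\sigma>1$, the utilities of the first and last activities are eventually bounded away from $1$. Hence, for all large $n$, every optimal schedule has an interior peak.*

*Moreover, $\sigma=\Delta(s^*)<1$ if $\mu$ is symmetric about $1/2$, and $\sigma\to2\Delta(s^*)$ as the mean of $\mu$ tends to $0$.*

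A symmetric portfolio should therefore have both an interior climax and a finale at the top level. The climax strictly exceeds the finale when good activities are rare enough and $\Delta(s^*)>1/2$. The latter holds, for example, when $\omega\ge5\omega_p$.

## 5. Implications for Packages of Any Size

For symmetric portfolios, the arc can be justified without Assumption 1.

Consider proportional two-rate memory, an even $n$, equal durations $\tau$, and utilities $\frac12\pm d_j$ for $j=1,\dots,n/2$, with $d_j\ge0$. Let $\Delta_k$ be the average of $\Delta(T-t)$ over slot $k$, with weights proportional to $e^{-\alpha t}$.

The *arc schedule* $\pi^\circ$ divides the slots into consecutive pairs and fills each pair with $\frac12-d_j$ followed by $\frac12+d_j$. Pairs of slots with a larger sum of $\Delta_k$ receive larger values of $d_j$. Let $u_k^\circ$ be the utility in slot $k$.

**Proposition 3.** *In this setting, for all $n$, $\tau$, $\alpha$, and $b(0)$,*
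$$S^*-S(\pi^\circ)\le\frac4\alpha,\qquad \Big|S(\pi^\circ)-\frac2\alpha\tanh\frac{\alpha\tau}2\sum_k\Delta_k\big(u^\circ_k-\tfrac12\big)^2\Big|\le\frac2\alpha.$$

Fix $\omega T$ and $\omega_pT$, and keep the variance of the utilities bounded away from zero. The relative loss of $\pi^\circ$ is then $O(1/\min\{n,\alpha T\})$. This holds even if customers acclimate fully within each activity.

## 6. Conclusions

With many short activities and fast acclimation, sequencing becomes a problem of pooling activities so that utility and memorability covary. Under separable memory, the solution escalates contrast toward the age at which the memory gap is widest. This derives multiple peaks, and their order, from the two forces already present in AMD.

The results have limits. The constants in Theorem 1 are not optimized, and its bound is informative only when the time scales are well separated. Section 4 is asymptotic. For memory that is not separable, such as three unrelated decay rates, we obtain the value and an algorithm but not the order of the peaks. That order remains open.

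## Appendix. Proofs

### Proof of Theorem 1

Split $[0,T]$ into $J=\lceil T\sqrt{\alpha\bar\omega}\,\rceil$ blocks of length $h=T/J$. Then
$$J/\alpha\le T\sqrt{\bar\omega/\alpha}+1/\alpha,\qquad \bar\omega hT\le T\sqrt{\bar\omega/\alpha}.\tag{5}$$

*Upper bound.* Fix a schedule. Draw $t$ uniformly, and let $j$ be its block. Put $I=i(t)$ and $B=\mathbb E[u(t)\mid j,b(t)]$. Draw $A$ uniformly from the ages of block $j$, independently of $t$ given $j$. Then $\mathbb E[u_I\mid A,b(t)]=B$, so $(A,I,B)$ is a plan.

Write the sign of $B-b(t)$ as $\chi_j(b(t))$. By (1), and because $b$ is monotone or constant during each activity,
$$T\,\mathbb E|B-b(t)|=\sum_j\int_{\text{block }j}\chi_j(b)\,(u-b)\,dt=\frac1\alpha\sum_j\int_{b((j-1)h)}^{b(jh)}\chi_j(\beta)\,d\beta\le\frac J\alpha.$$
Also $|A-(T-t)|\le h$. Hence $S(\pi)\le V+J/\alpha+\bar\omega hT\le V+2\varepsilon T$.

*The linear program.* Let $N=\lceil1/(\alpha\tau)\rceil$. Since $\varepsilon<1$ and $T\le n\tau$, we have $N\le2/(\alpha\tau)$ and $J,N\le n$. Let $s_j$ be the age at the midpoint of block $j$. A *cell* is a pair $(j,l)$ with $1\le l\le N$. Maximize
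$$\sum_{i,j,l}x_{ijl}\,(u_i-l/N)\,m_i(s_j)$$
over $x\ge0$, subject to
$$\sum_{j,l}x_{ijl}=\tau_i,\qquad\sum_{i,l}x_{ijl}=h,\qquad\frac{l-1}N\sum_ix_{ijl}\le\sum_ix_{ijl}u_i\le\frac lN\sum_ix_{ijl}.$$

Any plan yields a feasible point. Let $x_{ijl}/T$ be the probability that $I=i$, that $A$ is an age of block $j$, and that $B$ lies in the $l$th of $N$ equal subintervals of $[0,1]$. The optimal value $Z$ therefore satisfies
$$Z\ge V-T/N-\bar\omega hT/2.\tag{6}$$

A basic optimal solution has at most $n+J+2JN$ positive variables. So at most $3JN$ activities are split among several cells. Their total duration $D$ is at most $3JN\tau\le6J/\alpha$.

*Rounding.* Present the blocks in order and, within each block, the cells in increasing order of $l$. In each cell, present only its unsplit activities, whose duration-weighted mean utility we call $\beta$. Choose an activity with $u_i\ge\beta$ when the running sum of $\tau_i(u_i-\beta)$ is nonpositive, and one with $u_i<\beta$ otherwise. This is always possible, and the running sum stays in $[-\tau,\tau]$.

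Keep the split activities in a fixed list. After block $j$, insert whole activities from this list for as long as the total inserted time does not exceed the time that $x$ assigns to split activities in blocks $1,\dots,j$. Block $j$, with its insertions, then ends in $(jh-\tau,jh]$. This defines $\hat\pi$.

Let $y(t)=l/N$ during cell $(j,l)$ and $y(t)=1$ during insertions. Unsplit activities of block $j$ have ages within $h/2+\tau$ of $s_j$. Therefore
$$\int_0^T(u-y)\,m_{i(t)}(T-t)\,dt\ge Z-2D-\bar\omega(h/2+\tau)T.\tag{7}$$

Let $\beta(t)$ be the cell's mean $\beta$ during a cell, and let $\beta(t)=u(t)$ during insertions. Then $R(t)=\int_0^t(u-\beta)$ satisfies $|R|\le\tau$. The cell constraints give $\int|\beta-y|\le T/N+2D$. Between jumps of $y$, the difference $e=b-y$ solves
$$e'=-\alpha e+\alpha R'+\alpha(\beta-y).$$

We bound each contribution to $e$. Integration by parts shows that $\alpha R'$ contributes at most $2\alpha\tau$ at every time. The last term contributes at most $\int|\beta-y|$ to $\int|e|$. The initial value and the jumps have total size at most $2J$, and each unit contributes at most $1/\alpha$ to $\int|e|$. Thus
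$$\int_0^T|b-y|\,dt\le2\alpha\tau T+T/N+2D+2J/\alpha.\tag{8}$$
Combining (6)–(8), and using $1/N\le\alpha\tau$ and $\bar\omega\le\alpha$, gives
$$S(\hat\pi)\ge V-5\alpha\tau T-\bar\omega hT-26J/\alpha.$$
By (5), this is at least $V-27\varepsilon T$. ∎

### Proof of Proposition 1

(i) Divide the schedule into $K(\pi)$ stretches, on each of which $u$ weakly rises and then weakly falls. The difference $u-b$ keeps its sign during an activity and jumps in the same direction as $u$. So within a stretch, $u>b$ holds on a single interval. By (1), the integral of $u-b$ over that interval is at most $1/\alpha$. Since $0\le m_i\le1$, we get $S(\pi)\le K(\pi)/\alpha$. The bound on the number of peaks follows from Theorem 1, and it is trivial if $\varepsilon\ge1$.

(ii) A plan with $B=u_I$ has value zero. If no such $i,j,s$ exist, every conditional covariance is nonpositive, so $V=0$. Otherwise, $m_i>m_j$ on an interval of ages. Pool small equal masses of $i$ and $j$ at those ages with $B=(u_i+u_j)/2$, and set $B=u_I$ on the remaining mass. This plan has positive value. ∎

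### Proof of Lemma 1

Let $f(s,\beta)$ be continuously differentiable, and put $F(s,\beta)=\int_0^\beta f(s,\beta')\,d\beta'$. Differentiating $F(T-t,b(t))$ shows that
$$\int_0^Tf(T-t,b)\,(u-b)\,dt=O(1/\alpha).$$
Every limit point therefore satisfies $\mathbb E[X\mid A,B]=B$. It is a plan for $\mu$, and its value is the limit of $S^*$ along the subsequence.

Now take any plan $(A,X,B)$ for $\mu$. On an enlarged probability space, choose $X_n\sim\mu_n$ with $\mathbb E|X_n-X|\to0$, and put $B_n=\mathbb E[X_n\mid A,B]$. Then $(A,X_n,B_n)$ gives a plan for instance $n$, and $\mathbb E|B_n-B|\to0$. The values of these plans converge to that of $(A,X,B)$. Since $\varepsilon\to0$, Theorem 1 shows that $\liminf S^*$ is at least this value. ∎

### Exchange Inequalities

Let $\mathcal P(U)$ be the compact space of probability measures on $U$. Call a law $Q$ on $[0,T]\times\mathcal P(U)$ *admissible* if $s$ is uniform and $\int\nu\,dQ=\mu$. Put $C(s,\nu)=\operatorname{Cov}_\nu(x,m(x,s))$.

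An admissible $Q$ gives a plan of value $T\int C\,dQ$: draw $(A,\nu)$ from $Q$, draw $X$ from $\nu$, and let $B$ be the mean of $\nu$. Conversely, every plan gives an admissible $Q$ of the same value. So the law of $(A,\nu)$ under an optimal plan maximizes $\int C\,dQ$.

Define
$$\phi_{s,\nu}(x)=(x-\mathbb E_\nu x)\big(m(x,s)-\mathbb E_\nu m(\cdot,s)\big).$$

**Lemma 2.** *Let $Q$ be any admissible maximizer. For $k=1,2$, let $(s_k,\nu_k)\in\operatorname{supp}Q$, $x_k\in\operatorname{supp}\nu_k$, and $\phi_k=\phi_{s_k,\nu_k}$. Then*
$$C(s_1,\nu_1)+C(s_2,\nu_2)\ge C(s_1,\nu_2)+C(s_2,\nu_1),\tag{9}$$
$$\phi_2(x_2)-\phi_1(x_2)\ge\phi_2(x_1)-\phi_1(x_1).\tag{10}$$

*Proof.* We use a standard fact (Santambrogio 2015, theorem 1.38). Suppose a measure on a product of compact metric spaces maximizes the integral of a continuous function $c$ among measures with the same marginals. Then any two points $(a,z)$ and $(a',z')$ of its support satisfy $c(a,z)+c(a',z')\ge c(a,z')+c(a',z)$.

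Admissibility depends only on the two marginals of $Q$, so this fact gives (9).

For (10), let $P=Q(ds,d\nu)\,\nu(dx)$, which is a coupling of $Q$ and $\mu$. Let $P'$ be another coupling, with conditional law $\nu'$ given $(s,\nu)$. Replacing $\nu$ by $(1-\eta)\nu+\eta\nu'$ preserves admissibility. It changes $\int C\,dQ$ by
$$\eta\Big(\int\phi\,dP'-\int\phi\,dP\Big)+O(\eta^2).$$
So $P$ maximizes $\int\phi\,dP$ among couplings. The map $\nu\mapsto\nu(O)$ is lower semicontinuous for open $O$, so $((s_k,\nu_k),x_k)\in\operatorname{supp}P$. The same fact now gives (10). ∎

### Proof of Proposition 2

Suppose the covariance matrix $\Sigma$ of $w=(x,m(x,s))^\top$ under $\nu$ is nonsingular. Put $\ell(x)=\eta\,(1,-1)\Sigma^{-1}(w-\mathbb E_\nu w)$, where $\eta>0$ is chosen measurably so that $|\ell|\le1$. Split $\nu$ equally into $(1+\ell)\nu$ and $(1-\ell)\nu$. The mean of $w$ shifts by $\pm(\eta,-\eta)$, so the average covariance rises by $\eta^2$. Hence $\det\Sigma=0$ almost everywhere under an optimal $Q$. By continuity, this holds on all of $\operatorname{supp}Q$. ∎

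### Proof of Theorem 2

Write $\Delta_k=\Delta(s_k)$. Since $C(s,\nu)=\Delta(s)\kappa(\nu)$, part (i) is (9).

For part (ii), we first reduce to the case in which $\nu_1$ has two support points. A nondegenerate $\nu$ with mean $b$ decomposes as
$$\nu=\nu(\{b\})\,\delta_b+\iint_{x<b<y}\nu_{xy}\,\frac{y-x}{\int(z-b)^+\nu(dz)}\,\nu(dx)\,\nu(dy),$$
where $\nu_{xy}$ is the law on $\{x,y\}$ with mean $b$. The function $C(s,\cdot)$ is linear on laws with a given mean. Decomposing every $\nu$ in this way thus turns $Q$ into another maximizer $Q'$.

The support of the maximizer $(Q+Q')/2$ contains $(s_2,\nu_2)$. It also contains $(s_1,\tilde\nu_1)$, where $\tilde\nu_1$ is the law on $\{L_1,H_1\}$ with the mean of $\nu_1$. Moreover, $\kappa(\nu_1)>0$ implies $g(L_1)<g(H_1)$, so $\kappa(\tilde\nu_1)>0$. We may therefore replace $\nu_1$ by $\tilde\nu_1$, and Lemma 2 and part (i) still apply.

Suppose $[L_2,H_2]\subseteq[L_1,H_1]$. Apply increasing affine changes to $x$ and to $g$ so that $L_1=g(L_1)=0$ and $H_1=g(H_1)=1$. This multiplies $\kappa$, $\phi_1$, and $\phi_2$ by the same positive constant. Let $p=\nu_1(\{1\})$, so that $\kappa(\nu_1)=p(1-p)$. Let $b$ and $\lambda$ be the means of $x$ and $g(x)$ under $\nu_2$. On the unit square, define
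$$F(x,y)=\Delta_2(x-b)(y-\lambda)-\Delta_1(x-p)(y-p),\qquad M=\max\{F(0,0),F(1,1)\}.$$
By (10), $F(x,g(x))\ge M$ on $\operatorname{supp}\nu_2$.

Put $\theta=\Delta_1/\Delta_2<1$. If $F(0,1)\ge M$, then $b\le\theta p$ and $1-\lambda\le\theta(1-p)$. It follows that
$$\kappa(\nu_2)=\mathbb E_{\nu_2}[xg(x)]-b\lambda\le b(1-\lambda)<p(1-p),$$
which contradicts part (i). If $F(1,0)\ge M$, then $\lambda\le\theta p$ and $1-b\le\theta(1-p)$. Now $\kappa(\nu_2)\le\lambda(1-b)<p(1-p)$, again a contradiction.

So $F(0,1)<M$ and $F(1,0)<M$. Because $F$ is affine in each variable, $F(x,y)$ is an average of its four corner values, with weights $(1-x)y$ and $x(1-y)$ on these two corners. Hence $F\ge M$ is possible only at $(0,0)$ and $(1,1)$. Thus $\operatorname{supp}\nu_2\subseteq\{0,1\}$. Since $\kappa(\nu_2)>0$, the two ranges coincide. ∎

### Proof of Corollary 1

Take $U=\{0\}\cup[c,1]$, and let $g$ be the indicator of $[c,1]$. A scene has positive contrast exactly when it mixes the two kinds of activity.

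The plan with $X$ independent of $A$ and $B$ constant has positive value. So mixed scenes have positive probability under an optimal plan, and the infimum $\delta$ of their gaps is below $\Delta(s^*)$. By Theorem 2(i), every scene in the interval $\{s:\Delta(s)>\delta\}$ is mixed. By Proposition 2, each such scene uses only one highlight level. All of them have $L=0$, so Theorem 2(ii) shows that $H$ is nondecreasing in the gap.

It remains to identify the limit of $H$. Suppose a highlight $x$ belongs to an unmixed scene. That scene's function $\phi$ vanishes on $[c,1]$, whereas $\phi$ is strictly increasing there for a mixed scene with positive gap. So (10) gives $x\le H$ for every such mixed scene. Therefore, for almost every scene, its highlights are at most the level $H$ of all scenes close enough to $s^*$. Since $\mu=\int\nu\,dQ$, the claim follows. ∎

### Proof of Theorem 3

*Nesting.* Take two scenes with gaps $\Delta_1<\Delta_2$ and means $b_1,b_2$. Here $\phi_k(x)=\Delta_k(x-b_k)^2$, so
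$$\phi_2(x)-\phi_1(x)=(\Delta_2-\Delta_1)(x-z)^2+\text{constant},\qquad z=\frac{\Delta_2b_2-\Delta_1b_1}{\Delta_2-\Delta_1}.$$
Let $a$ be the largest distance from $z$ to a point of $\operatorname{supp}\nu_1$. By (10), $\nu_2$ has no support in $(z-a,z+a)$.

On the other hand, $b_2-z=(\Delta_1/\Delta_2)(b_1-z)$. So $|b_2-z|<a$ if $a>0$, and $b_2=z$ if $a=0$. In both cases,
$$L_2\le z-a\le L_1\le H_1\le z+a\le H_2.\tag{11}$$

*Two levels.* Suppose a scene has support points $x_1<x_2<x_3$. Choose rationals with $x_1<q<x_2<q'<x_3$. Two scenes with the same $(q,q')$ must have the same gap. Otherwise, the one with the larger gap would have a support point strictly inside the range of the other, which we have just excluded. Scenes with three or more support points therefore occur at only countably many gaps, and so have probability zero.

*Uniqueness.* Merging all scenes of the same age raises the value by $T\,\mathbb E[\Delta(A)\operatorname{Var}(B\mid A)]$. Since $\Delta>0$ almost everywhere, $B$ is a function $\bar b(A)$ in every optimal plan. This proves (i).

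The equal mixture of two optimal plans is also optimal. So, at almost every age, the two plans have the same mean and together use at most two levels. They therefore coincide.

*Remaining claims.* The ordering in (ii) is (11). Outside a null set of ages, an equality would force a single level to have positive weight throughout a set of ages of positive length, which creates an atom of $\mu$. The limits of $L$ and $H$ follow from the ordering and from $\mu=\int\nu\,dQ$.

For (iii), let $c$ be the mean of $\mu$. Every plan has value at most $T\,\mathbb E[\Delta(A)(X-c)^2]$. By the rearrangement inequality, this bound is largest when $|X-c|$ increases with $\Delta(A)$. The stated plan has that property and attains the bound. ∎

### Proof of Theorem 4

All ages below avoid a suitable null set.

*Step 1: the mean at the climax.* By (11), $z$ lies between $(L_2+H_1)/2$ and $(L_1+H_2)/2$. So on $(0,s^*)$, the product $\Delta\bar b$ is a 1-Lipschitz function of $\Delta$, with derivative $(L+H)/2$ almost everywhere. It vanishes as $s\downarrow0$. Hence $\bar b(s)$ has a limit $b^*$ as $s\uparrow s^*$, and
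$$\sigma=2\Delta^*(1-b^*),\qquad\text{where }\Delta^*=\Delta(s^*).$$

If $\mu$ is symmetric about $1/2$, then $b^*=1/2$. Averaging the Lipschitz bound over $[s^*-\eta,s^*]$ gives
$$\Delta^*b^*\le (T/\eta)\,\mathbb E_\mu x+\Delta^*-\Delta(s^*-\eta).$$
So $b^*\to0$ as the mean of $\mu$ tends to zero. This proves the last sentence of the theorem.

*Step 2: swaps.* For an optimal schedule, define
$$\lambda(t)=\alpha\int_t^Te^{-\alpha(t'-t)}m(u(t'),T-t')\,dt',\qquad G_t(y)=(y-b(t))\big(m(y,T-t)-\lambda(t)\big).$$
Replacing the utility $x$ in the slot containing $t$ by $y$ changes $S$ by $\tau[G_t(y)-G_t(x)+o(1)]$, uniformly. The term with $m$ is the effect within the slot, and the term with $\lambda$ is the effect on later reference levels. The replacement changes $b$ and $\lambda$ by at most $\alpha\tau=o(1)$. Since no swap of two activities is profitable,
$$G_t(u(t'))-G_t(u(t))\le G_{t'}(u(t'))-G_{t'}(u(t))+o(1)\quad\text{for all }t,t'.\tag{12}$$

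*Step 3: typical times.* The laws in Lemma 1 converge to a plan with $B=\bar b(A)$. Approximating $\bar b$ by continuous functions shows that $b(t)\to\bar b(T-t)$ in $L^1$. Substituting $u=b+b'/\alpha$ gives
$$\alpha\int_t^Te^{-\alpha(t'-t)}u\,dt'=2\alpha\int_t^Te^{-\alpha(t'-t)}b\,dt'-b(t)+e^{-\alpha(T-t)}b(T),$$
and the right side also tends to $\bar b(T-t)$ in $L^1$. Because $m$ is affine in utility, $\lambda(t)\to m(\bar b(T-t),T-t)$ in $L^1$.

The joint law of $(T-t,u,b,\lambda)$ thus converges to that of $(A,X,\bar b(A),m(\bar b(A),A))$. So for almost every $s<s^*$, there are times $t_n$ with
$$u(t_n)\to H(s),\qquad G_{t_n}(y)\to\Delta(s)(y-\bar b(s))^2\ \text{ uniformly in }y.$$
By Theorem 3(ii), $H(s)<1$, and $H(s)\to1$ as $s\uparrow s^*$.

*Step 4: the last activity.* Let $v$ be a limit point of its utility. We have $G_T(y)=y-b(T)$. Taking $t=t_n$ and $t'=T$ in (12) gives
$$(H(s)-v)\,\big[1-\Delta(s)\big(H(s)+v-2\bar b(s)\big)\big]\le0.$$
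Let $s\uparrow s^*$. If $v<1$, we obtain $\Delta^*(1+v-2b^*)\ge1$, so $\sigma>1$. If $v=1$, the first factor is negative, and we obtain $\sigma\le1$. This proves (i) and the claim about the last activity in (ii).

*Step 5: the first activity.* Suppose its utility tends to $1$ along a subsequence. Since $\lambda(0)\ge m_0(T)-o(1)$, every $x\in[0,1]$ satisfies
$$G_0(1)-G_0(x)=(1-x)\big[m(1,T)-\lambda(0)+(x-b(0))\Delta(T)\big]\le2(1-x)\Delta(T)+o(1).$$
Taking $t=t_n$ and $t'=0$ in (12), and dividing by $1-H(s)$, gives
$$\Delta(s)\big(1+H(s)-2\bar b(s)\big)\le2\Delta(T).$$
Letting $s\uparrow s^*$ yields $\sigma\le2\Delta(T)\le1$. So if $\sigma>1$, neither end approaches utility $1$. The highest utility does tend to $1$, so the peak is eventually interior. ∎

### Proof of Proposition 3

Let $\rho=e^{-\alpha\tau}$ and $\gamma=(2/\alpha)\tanh(\alpha\tau/2)=2(1-\rho)/(\alpha(1+\rho))$. For any schedule, let $\frac12+x_k$ be the utility in slot $k$ and $\frac12+y_k$ the reference level at its start. Then $y_{k+1}=\rho y_k+(1-\rho)x_k$.

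Let $M_k$ be the average of $m(\frac12,T-t)$ over slot $k$, with the weights used for $\Delta_k$. Slot $k$ contributes $\frac{1-\rho}\alpha(x_k-y_k)(M_k+\Delta_kx_k)$ to $S$. With $z_k=(y_k+y_{k+1})/2$, direct expansion gives
$$x_k(x_k-y_k)=\frac2{1+\rho}\,(x_k^2-z_k^2)-\frac{y_{k+1}^2-y_k^2}{2(1-\rho)}.$$
Therefore
$$S=\gamma\sum_k\Delta_k(x_k^2-z_k^2)+\frac1\alpha\sum_k\int_{y_k}^{y_{k+1}}(M_k-\Delta_ky)\,dy.\tag{13}$$

For each $y\in[-\frac12,\frac12]$, the quantity $M_k-\Delta_ky$ is a slot average of $m(\frac12-y,T-t)$. It lies in $[0,1]$ and increases with $k$. Successive crossings of $y$ alternate in direction, so their signed sum lies in $[-1,1]$. The last term of (13) is thus at most $1/\alpha$ in absolute value.

Let $W$ be the value of $\sum_k\Delta_kx_k^2$ under $\pi^\circ$. The sequence $\Delta_k$ has total variation at most $2$. Averaging it within each pair of slots therefore changes $\sum_k\Delta_kx_k^2$ by at most $1/4$ for any schedule, and not at all for $\pi^\circ$. The schedule $\pi^\circ$ maximizes the averaged sum, by the rearrangement inequality. Hence
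$$S^*\le\gamma(W+\tfrac14)+\frac1\alpha\le\gamma W+\frac3{2\alpha}.$$

The pair sums of $\Delta_k$ form a difference of two geometric sequences, so they are unimodal. The amplitudes $d_j$ are then also unimodal along $\pi^\circ$, which gives $\sum_k|x_k+x_{k+1}|\le1$. We have
$$z_{k+1}=\rho z_k+(1-\rho)(x_k+x_{k+1})/2\qquad\text{and}\qquad|z_k|\le\tfrac12.$$
It follows that $\sum_k|z_k|\le1/(1-\rho)$, and so $\gamma\sum_k\Delta_kz_k^2\le1/\alpha$. By (13), $S(\pi^\circ)\ge\gamma W-2/\alpha$. Together with the bound on $S^*$, this proves both claims. ∎

## References

Beiglböck M, Juillet N (2016) On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44(1):42–106.

Chen H, Hu M, Liu J, Ravid Y (2024) Ups and downs in experience design. *Production Oper. Management* 33.

Das Gupta A, Karmarkar US, Roels G (2016) The design of experiential services with acclimation and memory decay: Optimal sequence and duration. *Management Sci.* 62(5):1278–1296.

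Dixon M, Verma R (2013) Sequence effects in service bundles: Implications for service design and scheduling. *J. Oper. Management* 31(3):138–152.

Freytag G (1863) *Die Technik des Dramas* (Hirzel, Leipzig).

Jain A, Perchet V (2024) Calibrated forecasting and persuasion. arXiv:2406.15680.

Kamenica E, Gentzkow M (2011) Bayesian persuasion. *Amer. Econom. Rev.* 101(6):2590–2615.

Kolotilin A, Corrao R, Wolitzky A (2023) Persuasion and matching: Optimal productive transport. arXiv:2311.02889.

Lawrence A (2014) Boom! wow, wow, wow, boom. *Work Play Experience* (blog).

Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46:259–271.

Li Y, Dai T, Qi X (2022) A theory of interior peaks: Activity sequencing and selection for service design. *Manufacturing Service Oper. Management* 24(2):993–1001.

Li Y, Ryan CT, Sheng L (2023) Optimal sequencing in single-player games. *Management Sci.*, doi:10.1287/mnsc.2022.4665.

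Mannor S, Shamma JS, Arslan G (2007) Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learn.* 67:77–115.

Rayo L, Segal I (2010) Optimal information disclosure. *J. Political Econom.* 118(5):949–987.

Roels G (2019) Optimal structure of experiential services: Review and extensions. *Handbook of Service Science*, vol. II (Springer, Cham).

Santambrogio F (2015) *Optimal Transport for Applied Mathematicians* (Birkhäuser, Cham).

Sharot T, Phelps EA (2004) How arousal modulates memory: Disentangling the effects of attention and retention. *Cognitive Affective Behav. Neuroscience* 4(3):294–306.
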